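# Joint Independence of Permutation Tests with Arbitrary Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Mutual independence of $p$ random vectors is often tested by examining many subsets of components on one sample of size $n$ and treating the resulting $p$-values as independent. The usual justification is a central limit theorem for a particular statistic. It is shown that none is needed when any two subsets share at most one component, as distinct pairs do. Suppose that tests on subsets of size at most $q$ return $K$ bits in total. For all statistics and all marginal distributions, their joint law is within $Cq(K^3/n)^{1/2}$ of a product law in total variation, given the marginal samples and one parity bit per component. The effect of the parity bits is removed by letting each test drop two observations. The range $K=o(n^{1/3})$ is optimal up to a logarithmic factor, and the overlap condition cannot be omitted, even for distance covariance. Outside this range, the Fisher and Tippett combinations of pairwise $p$-values remain calibrated, with an error that vanishes uniformly in $p$. The main tool is a mixing theorem for arbitrary partitions of the alternating group, in which the numbers of cells in Gowers's bound are replaced by their logarithms.

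**Keywords:** Alternating group, combination of $p$-values, dependogram, mutual independence, permutation test

## 1. Introduction

A global test of mutual independence does not indicate where the dependence lies. One remedy is to test subsets of components separately. The results can then be displayed in a dependogram (Genest and Rémillard, 2004) and combined by the method of Fisher or Tippett. The critical values of the dependogram and both combination formulas treat the tests as independent, although they all use the same observations.

Since Deheuvels (1981), this has been justified by the convergence of the Möbius components of an empirical process to independent Gaussian processes. Bilodeau and Guetsop Nangue (2017) proved such a result for the Hilbert-Schmidt independence criterion (HSIC) with fixed kernels and fixed $p$. They left the case of distance covariance open, and they found the approximation unreliable in some finite samples. They also called for data-driven indices and scale parameters, which their limit theory does not cover. Limits for distance covariances of all orders were later obtained under moment conditions by Böttcher et al. (2019) and Chakraborty and Zhang (2019).

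For increasing $p$, the theory has been developed one class of statistics at a time. Sums were studied by Leung and Drton (2018), Yao et al. (2018), and Bücher and Pakzad (2024). Extremes were studied by Han et al. (2017), Drton et al. (2020), and Heiny and Kleemann (2023). Several of these papers use the fact that rank statistics for two distinct pairs are exactly independent. This fact fails for the three pairs of a triangle. For Gaussian sample covariances, the whole joint law is close in total variation to a product law when $p^3=o(n)$ (Jiang and Li, 2015; Bubeck et al., 2016).

This paper determines how much of this independence comes from the permutation structure alone. Tests on subsets that overlap in at most one component are nearly independent for every choice of statistics, until together they return about $n^{1/3}$ bits. The components may have any dimension and no moments. The statistics may be tuned or learned from the data, and they need not have a limit distribution.

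Section 2 defines the tests. Section 3 gives the bound in total variation and shows that its conditions are essentially necessary. Section 4 treats the methods of Fisher and Tippett with no restriction on $p$. Section 5 states the underlying mixing theorem and relates it to earlier work on groups and communication complexity. Proofs are collected in the appendix.

## 2. Randomization Tests

Let $Z_k=(Z_k^{(1)},\ldots,Z_k^{(p)})$, $k=1,\ldots,n$, be independent and identically distributed, with $n\ge5$. The components take values in arbitrary measurable spaces and are assumed throughout to be mutually independent. Let $\mathcal B$ be a family of $r$ subsets of $\{1,\ldots,p\}$, each of cardinality between 2 and $q$, and write $Z_k^{(B)}=(Z_k^{(j)}:j\in B)$. The letter $C$ denotes an absolute constant whose value may change.

A *report* on $B$ is a random variable $Q_B$ computed from $Z_1^{(B)},\ldots,Z_n^{(B)}$ and auxiliary randomness, whose conditional law given the data does not depend on the order of the $n$ observations. The auxiliary randomness is independent from one subset to another. The report has $k_B$ *bits*, where $k_B\ge1$, if it takes at most $2^{k_B}$ values.

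The main example is a randomization test. Let $W_B$ be any real statistic of $Z_1^{(B)},\ldots,Z_n^{(B)}$ that is symmetric in the observations. Any tuning is part of its definition. Recompute it on $N$ samples obtained by permuting each component at random, with fresh permutations for each $B$. Let $J_B$ be the rank, from the top, of the observed value among the $N+1$ values, with ties broken at random. Then $J_B$ is a report with $\log_2(N+1)$ bits. With $\zeta_B$ an independent uniform variable, the $p$-value

$$U_B=\frac{J_B-\zeta_B}{N+1}$$

is uniform on $(0,1)$. It never exceeds the customary randomization $p$-value, so the upper bounds on rejection probabilities below also hold for the latter.

The statistics of Bilodeau and Guetsop Nangue (2017) are

$$W_B=\frac1{n^2}\sum_{k=1}^n\sum_{l=1}^n\prod_{j\in B}A^{(j)}_{kl}. \tag{1}$$

Here $A^{(j)}$ is the doubly-centered version of a kernel matrix for HSIC, and of the matrix $(-|Z_k^{(j)}-Z_l^{(j)}|^\alpha)$ for distance covariance.

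Under mutual independence the data can be represented as

$$Z_k^{(j)}=\tilde Z^{(j)}_{\pi_j(k)},$$

where $\tilde Z$ is a sample with the same law and $\pi_1,\ldots,\pi_p$ are independent uniform permutations, independent of $\tilde Z$. Let $\mathcal F$ be generated by $\tilde Z$ and the signs of $\pi_1,\ldots,\pi_p$. Conditioning on $\mathcal F$ fixes the marginal samples and one parity bit per component.

## 3. Joint Distribution of the Tests

### 3.1 Approximation in Total Variation

The following is the main result.

**Theorem 1** *Partition $\mathcal B$ into groups $\mathcal B_1,\ldots,\mathcal B_m$ so that subsets in different groups have at most one index in common. Let $Q_B$, $B\in\mathcal B$, be arbitrary reports, and let $K=\sum_B k_B$. Then*

$$d_{TV}\Big(\mathcal L\big((Q_B)_{B\in\mathcal B}\mid\mathcal F\big),\ \bigotimes_{i=1}^m\mathcal L\big((Q_B)_{B\in\mathcal B_i}\mid\mathcal F\big)\Big)\le Cq\sqrt{\frac{K^3}{n}}. \tag{2}$$

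Within this error, and given $\mathcal F$, tests can be dependent only if they are linked by a chain of shared pairs of components.

The parity bits are needed. For three continuous real components, the three counts of discordant pairs that define Kendall's tau always have an even sum. To measure the effect of parity on a single test, let $\beta$ be the smallest constant such that, for every $B\in\mathcal B$, almost surely

$$\mathbb E\Big[d_{TV}\big(\mathcal L(J_B\mid\mathcal F),\ \mathrm{Unif}\{1,\ldots,N+1\}\big)\ \Big|\ \tilde Z\Big]\le\beta .$$

**Theorem 2** *If any two subsets in $\mathcal B$ have at most one index in common, then*

$$d_{TV}\Big(\mathcal L\big((U_B)_{B\in\mathcal B}\big),\ \mathrm{Unif}(0,1)^r\Big)\le Cq\,\frac{\{r\log_2(N+1)\}^{3/2}}{\sqrt n}+r\beta. \tag{3}$$

For the family of all pairs, the first term is of order $p^3\{\log(N+1)\}^{3/2}/\sqrt n$. Every combination rule or multiple testing procedure designed for independent $p$-values therefore keeps its behaviour under mutual independence, up to the error (3).

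### 3.2 Parity

The term $r\beta$ can always be removed, and it can be bounded directly for the usual statistics.

**Theorem 3**

*(i) Suppose that each test discards two observations, chosen at random independently for each $B$, and is run on the other $n-2$. Then $\beta=0$, whatever the statistics.*

*(ii) Suppose that $W_B=\sum_{k_1,\ldots,k_d}h_B(Z^{(B)}_{k_1},\ldots,Z^{(B)}_{k_d})$, where $h_B$ is arbitrary and may depend on the unordered marginal samples. Then, with no observations discarded, $\beta\le Cqd\sqrt{N/n}$.*

Part (ii) with $d=2$ covers (1) for every kernel and index, including scale parameters chosen by the median heuristic. For fixed $p$ and $N$, the $p$-values in a dependogram of order two are thus within $O(n^{-1/2})$ of independence, uniformly over all marginal distributions and dimensions.

### 3.3 Optimality

The restriction on $K$ cannot be relaxed by more than a logarithmic factor.

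**Theorem 4** *Let the components be real and continuous, let $\mathcal B$ consist of all pairs, each in its own group, and let $n\to\infty$.*

*(i) If $3\le p\le n^{1/6}$ and $K/(n^{1/3}\log n)\to\infty$, there are reports with at most $K$ bits in total for which the left side of (2) tends to one.*

*(ii) If $p/n^{1/6}\to\infty$ and $N=n^5$, there is a rank statistic with $\beta=0$ for which the left side of (3) tends to one.*

By Theorem 2, when $\beta=0$ and $N$ is polynomial in $n$, the pairwise $p$-values are asymptotically independent if $p=o(n^{1/6}/\sqrt{\log n})$. The exponent $1/6$ is therefore exact.

The overlap condition is also necessary, since two subsets that share a pair can report the same function of that pair. The Möbius transformation does not remove this obstacle without further assumptions.

**Theorem 5** *Let $1/\log Z^{(1)}$, $Z^{(2)}$ and $Z^{(3)}$ be independent and uniform on $(0,1)$. Let $W_B$ be the distance covariance (1) of index one, and let $M_n=\max_kZ_k^{(1)}$. Then*

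$$\frac{n^2}{2M_n}\big(W_{\{1,2\}},W_{\{1,3\}},W_{\{1,2,3\}}\big)\Rightarrow(D_2,D_3,D_2D_3),$$

*where $D_j=2(Z^{(j)})^2-2Z^{(j)}+2/3$. For every fixed $N$, the covariance of $U_{\{1,2\}}$ and $U_{\{1,2,3\}}$ has a positive limit.*

Without moment conditions, the randomization $p$-values of distance covariance are therefore asymptotically independent over all pairs, but not over all subsets.

## 4. Combining $p$-values

The dependence in Theorem 4 is found by searching for matching values around triangles. Products of functions of the individual $p$-values cannot detect it, however large $p$ is. In this section $\mathcal B$ is any family of pairs, and

$$\varepsilon=(n-1)^{-1/2}+2\beta .$$

**Theorem 6** *Let $g_B:(0,1)\to\mathbb C$ be measurable with $|g_B|\le1$. Put $\mu_B=\int_0^1g_B$ and $\Sigma=\sum_B(1-|\mu_B|^2)$. For all $p$, all $N$ and all statistics,*

$$\Big|\mathbb E\prod_{B\in\mathcal B}g_B(U_B)-\prod_{B\in\mathcal B}\mu_B\Big|\le\min\{\varepsilon\Sigma,\ C\varepsilon^{1/5}\}.$$

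In particular, the joint distribution function and the joint characteristic function of the pairwise $p$-values factorize up to $C\varepsilon^{1/5}$.

**Theorem 7** *For all $p$, all $N$ and all statistics,*

$$\sup_{0\le t\le1}\Big|P\big(\min_BU_B>t\big)-(1-t)^r\Big|\le C\varepsilon^{1/5},$$

$$\sup_x\Big|P\Big(-2\sum_B\log U_B\le x\Big)-P(\chi^2_{2r}\le x)\Big|\le C\varepsilon^{1/6}.$$

With the modification in Theorem 3(i), the tests of Tippett and Fisher of order two thus have asymptotically exact level as $n\to\infty$. No relation between $p$ and $n$ is required, and different pairs may use different statistics.

## 5. Mixing in the Alternating Group

Let $\mathfrak S_n$ and $\mathfrak A_n$ be the symmetric and alternating groups. Given $\tilde Z$, a report on $\{i,j\}$ depends only on $\pi_i\pi_j^{-1}$. Around a triangle these permutations multiply to the identity. The next theorem shows that short summaries cannot reveal this relation.

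**Theorem 8** *Let $x_1,x_2$ be independent and uniform on $\mathfrak A_n$, and let $x_3=(x_1x_2)^{-1}$. For $i=1,2,3$, let $Q_i$ be a function of $x_i$ and its own independent randomness, taking at most $2^{k_i}$ values, where $k_i\ge1$. Then*

$$d_{TV}\big(\mathcal L(Q_1,Q_2,Q_3),\ \mathcal L(Q_1)\otimes\mathcal L(Q_2)\otimes\mathcal L(Q_3)\big)\le C\sqrt{\frac{k_1k_2k_3}{n}}.$$

Summing the product mixing inequality of Gowers (2008) over the cells gives the bound $\{2^{k_1+k_2+k_3}/(n-1)\}^{1/2}$, which allows only about $\log n$ bits. Individual sets of density about $n^{-1/3}$ can fail to mix (Eberhard, 2016), so an improvement cannot proceed cell by cell. Keevash and Lifshitz (2023) proved mixing down to density $\exp(-cn^{1/3})$ for *global* sets, whose density cannot be raised much by prescribing a few values of the permutation. Theorem 8 reaches the same scale on average over the cells, with no hypothesis on them.

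The closest argument is that of Kallaugher et al. (2018). They obtained the exponent $1/3$ for a communication game in which three players hold binary edge labels and a referee knows the underlying graph. They expand by Fourier level, apply hypercontractivity, and bound a triangle sum. The proof below follows this outline, and Theorem 4 uses the vertex sampling that attains their bound. Here, however, the permutations themselves are summarized, and $\mathfrak S_n$ has no hypercontractive inequality with constants independent of $n$. Lemmas 10 and 11 address this difficulty by averaging the absolute values of matrix entries over the cells before squaring.

## 6. Conclusion

For subsets that overlap in at most one component, the approximate independence of randomization tests follows from the structure of the permutation group. It holds for adaptive statistics, heavy tails and components of any dimension. It holds in total variation up to about $n^{1/3}$ bits of output, and for the pairwise tests of Fisher and Tippett it holds for every $p$.

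The constants, and the exponents in Section 4, have not been optimized, so the bounds are not numerical guarantees for small samples. Theorem 4(ii) uses a growing $N$, and for fixed $N$ the range of $p$ may be wider. Tests of serial independence are not covered, since all lags are functions of one permutation.

## Appendix A: Proofs

The following facts about $\mathfrak S_n$ can be found in James and Kerber (1981). Its irreducible representations $\rho_\lambda$ are indexed by the partitions $\lambda$ of $n$ and can be taken to be real orthogonal. Their modules, dimensions and characters are denoted $S^\lambda$, $d_\lambda$ and $\chi_\lambda$. The conjugate partition $\lambda'$ satisfies $\chi_{\lambda'}=\mathrm{sgn}\cdot\chi_\lambda$. Apart from the trivial and sign representations, $d_\lambda\ge n-1$. For $x$ uniform on $\mathfrak S_n$, put $\hat w(\lambda)=\mathbb E\,w(x)\rho_\lambda(x)$. Then $\mathbb E|w|^2=\sum_\lambda d_\lambda\|\hat w(\lambda)\|^2$, where $\|\cdot\|$ is the Frobenius norm.

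Let $P^*$ be the permutation law of $W_B$ given $\tilde Z$. Break ties by attaching an independent uniform variable $\zeta$ to each computed value $w$, and define its exact $p$-value as $P^*(W_B>w)+\zeta P^*(W_B=w)$. Write $U_B^*$ for the exact $p$-value of the observed statistic. Given $U_B^*$ and $\mathcal F$, the variable $J_B-1$ is binomial with parameters $N$ and $U_B^*$.

Theorem 8 is proved last, without using the other theorems.

**Proof [Theorem 1]** Condition on $\mathcal F$. Then $\pi_j=t_jX_j$, where the $t_j$ are fixed and the $X_j$ are independent and uniform on $\mathfrak A_n$. Given the $X_j$, the reports are independent. The law of $Q_B$ depends only on $(X_j:j\in B)$ and is unchanged when these permutations are all multiplied on the right by the same element. Only these properties will be used.

Divide the groups into two classes, with unions $\mathcal A$ and $\mathcal C$. For an index $v$, let $a_v$ and $c_v$ be the sums of $k_B$ over the subsets containing $v$ in $\mathcal A$ and in $\mathcal C$. Suppose both are positive. To *cut* $v$ is to replace it, in the subsets of $\mathcal C$, by a new index that carries an independent copy of $X_v$.

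Let $I$ be the set of indices other than $v$ that lie with $v$ in some subset of $\mathcal A$. Let $I'$ contain the remaining indices other than $v$. By the overlap condition, every subset of $\mathcal C$ containing $v$ lies in $I'\cup\{v\}$. Write

$$X_v=g_0,\qquad X_j=Y_jg_1\ \ (j\in I),\qquad X_j=Y_jg_2\ \ (j\in I'),$$

where all the $g_i$ and $Y_j$ are independent and uniform on $\mathfrak A_n$. Given the $Y_j$:

1. the reports in $\mathcal A$ that involve $v$ depend only on $x_1=g_0g_1^{-1}$;
2. the reports that do not involve $v$ depend only on $x_2=g_1g_2^{-1}$;
3. the reports in $\mathcal C$ that involve $v$ depend only on $x_3=g_2g_0^{-1}$.

Before the cut, $(x_1,x_2,x_3)$ has the law in Theorem 8. The cut replaces $g_0$ in $x_3$ by an independent copy, which makes the three permutations independent and uniform. By Theorem 8, the cut changes the law of the reports by at most

$$C\sqrt{a_vc_vK/n}\le C(a_v+c_v)\sqrt{K/n}.$$

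A cut preserves the overlap condition, the weights at all other indices, and the law of each class. After all shared indices have been cut, the two classes are independent. Since $\sum_v(a_v+c_v)\le qK$, the original law is within $\delta K^{3/2}$ of the product of the laws of the two classes, where $\delta=Cq/\sqrt n$.

It follows by induction on $m$ that the left side of (2) is at most $4\delta K^{3/2}$. For $m=1$ it is zero. If some group has at least $K/3$ bits, separate it from the others. The resulting bound is $\{1+4(2/3)^{3/2}\}\delta K^{3/2}$. Otherwise, form a class having between $K/3$ and $2K/3$ bits. By convexity, the bound is then at most $\{1+4(1/3)^{3/2}+4(2/3)^{3/2}\}\delta K^{3/2}$. Both expressions in braces are less than 4. ■

**Proof [Theorem 2]** Apply Theorem 1 to the ranks $J_B$, with one subset per group. The distance between two product laws is at most the sum of the distances between their factors. Averaging over $\mathcal F$ gives (3) for the ranks and the discrete uniform law. Passing from $J_B$ to $U_B$ does not increase the distance. ■

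**Proof [Theorem 3]** For (i), let $k,l$ label the discarded observations. Multiplying $\pi_j$ on the right by the transposition $(k\ l)$ reverses its sign and leaves the retained observations unchanged. Given $\tilde Z$, the retained observations are therefore independent of the signs. Hence $J_B$, which is uniform given $\tilde Z$, is also uniform given $\mathcal F$.

For (ii), put $h=\lfloor n/2\rfloor$. A theorem of Aspnes et al. (1994) states that the sign of a polynomial of degree at most $d<h$ on $\{0,1\}^h$ differs from parity at no fewer than $\sum_{i\le(h-d-1)/2}\binom hi$ points. Each binomial probability $2^{-h}\binom hi$ is at most $h^{-1/2}$. The correlation of the sign with parity is thus at most $(d+1)/\sqrt h$ in absolute value. This is also true, trivially, for $d\ge h$.

Fix $\tilde Z$, an index $j\in B$, and all permutations other than $\pi_j$. Take disjoint transpositions $\tau_1,\ldots,\tau_h$, and write $\tau^\omega=\prod_i\tau_i^{\omega_i}$ for $\omega\in\{0,1\}^h$. When $\pi_j$ is replaced by $\pi_j\tau^\omega$, each summand of $W_B$ depends on at most $d$ coordinates of $\omega$. Thus $W_B$ is a polynomial of degree at most $d$ in $\omega$. Apply the preceding bound and average over $\pi_j$. Reversing the sign of $\pi_j$ then changes the probability of $\{W_B>t\}$, or of $\{W_B\ge t\}$, by at most $(d+1)/\sqrt h$.

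Changing the signs one at a time shows that these probabilities given $\mathcal F$ are within $\eta=q(d+1)/\sqrt h$ of their values under $P^*$. By linear interpolation, the distribution function $F$ of $U_B^*$ given $\mathcal F$ satisfies $|F(u)-u|\le\eta$. The function $b_a(u)=\binom Nau^a(1-u)^{N-a}$ is unimodal, so integration by parts gives

$$\Big|P(J_B=a+1\mid\mathcal F)-\frac1{N+1}\Big|\le2\eta\max_ub_a(u).$$

By Stirling's formula, $\max_ub_a(u)\le C\{1+\min(a,N-a)\}^{-1/2}$. Summing over $a$ yields $\beta\le C\eta\sqrt N$. ■

**Proof [Theorem 4]** Let $R_k^{(j)}$ be the rank of $Z_k^{(j)}$ within component $j$. Given $\mathcal F$, the rank vectors are independent, and any two entries of one vector are distributed as in a uniform permutation. Fix positive integers $s\le n-2$ and $t$, and put $\theta=s/n$. Call a rank *small* if it is at most $s$. For $i<j$, let $E_{ij}$ be the set of pairs $(R_k^{(i)},R_k^{(j)})$ in which both ranks are small. Set $Q_{ij}=E_{ij}$ if $|E_{ij}|\le t$, and $Q_{ij}=\emptyset$ otherwise. This report has $2t\log_2n$ bits.

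Let $\mathcal E$ be the event that $(a,b)\in Q_{ij}$, $(b,c)\in Q_{jl}$ and $(a,c)\in Q_{il}$ for some $i<j<l$ and $a,b,c\le s$. Each inclusion has probability at most $1/n$. Under the product law, $\mathcal E$ therefore has probability at most $(p\theta)^3$.

Under the true law, let $X$ count the choices of an observation and three components for which all three ranks are small. Its mean is $\nu=n\binom p3\theta^3$. Terms from distinct observations have nonpositive covariance, so

$$\mathrm{Var}\,X\le\nu\sum_{a=0}^3\binom3a\binom{p-3}a\theta^a\le\nu(1+p\theta)^3 .$$

Given that one such choice has three small ranks, each of its three sets $E_{ij}$ has on average at most $n\theta^2$ further elements. The expected number of counted choices with a set of size exceeding $t$ is thus at most $3\nu n\theta^2/t$. The inequalities of Chebyshev and Markov, both at level $\nu/2$, give

$$P(\mathcal E\mid\mathcal F)\ge1-\frac{4(1+p\theta)^3}{\nu}-\frac{6n\theta^2}{t}. \tag{4}$$

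Let $\gamma\to\infty$ slowly, with $\gamma\le\log n$. For (i), take $s=\lceil\gamma n^{2/3}/p\rceil$ and $t=\lceil\gamma n\theta^2\rceil$. Then $p\theta\to0$ and $\nu\to\infty$, so the right side of (4) tends to one. The total number of bits is $O(\gamma^3n^{1/3}\log n)$, which is at most $K$ if $\gamma$ grows slowly enough.

For (ii), it suffices to consider the first $\lfloor\gamma^2n^{1/6}\rfloor$ components, so let $p$ have this value. Take $s$ as above and $t=1$. Now $n\theta^2=O(\gamma^{-2})$, and $\mathcal E$ again separates the two laws. Each $Q_{ij}$ takes at most $s^2+1\le n$ values. Let the statistic be a one-to-one numerical code of $Q_{ij}$. Exchanging the ranks $n-1$ and $n$ in a component reverses its parity and leaves the statistic unchanged, so $\beta=0$.

The exact $p$-value $U^*_{ij}$ determines $Q_{ij}$ through a fixed partition of $(0,1)$ into at most $n$ intervals. It lies within $n^{-2}$ of an endpoint with probability at most $2/n$. Moreover, $\mathbb E(U_{ij}-U^*_{ij})^2\le1/N=n^{-5}$. Applying the same partition to $U_{ij}$ therefore recovers $Q_{ij}$ except with probability $3/n$. As $p^2=o(n)$, all the reports are recovered with probability tending to one. Applied to independent uniform variables, this rule produces the product law. ■

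**Proof [Theorem 5]** Let $M_n'$ be the second largest value of the first component. The variable $\log Z^{(1)}$ is Pareto of index one, so $(\log M_n-\log M_n')/n$ has an almost surely positive limit in distribution. Hence $n^2M_n'/M_n\to0$ in probability.

Let $k^*$ be the position of the maximum, $e$ the corresponding unit vector, and $u=e-\mathbf 1/n$. Up to entries of order $M_n'/M_n$, the matrix $(-|Z^{(1)}_k-Z^{(1)}_l|/M_n)$ equals $2ee^\top-e\mathbf 1^\top-\mathbf 1e^\top$. Double-centering turns the latter matrix into $2uu^\top$. The entries of $A^{(2)}$ and $A^{(3)}$ are bounded, so

$$\frac{n^2}{2M_n}W_B=u^\top G_Bu+o_P(1),$$

where $G_B$ is $A^{(2)}$, $A^{(3)}$, or their entrywise product. The entries of $A^{(2)}$ and $A^{(3)}$ are uniformly approximated by the population doubly-centered kernel, whose diagonal is $2z^2-2z+2/3$. Since $k^*$ and the last two components are independent, the mean of row $k^*$ of $G_B$ and its overall mean tend to zero in probability. Only the diagonal entry at $k^*$ remains, which gives the stated limit.

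The same expansion holds for each randomized sample. With probability tending to one, these finitely many samples pair the maximum with different observations of the other components. Their limits are therefore independent copies. If $F$ and $G$ are the continuous distribution functions of $D_2$ and $D_2D_3$, the covariance of the two $p$-values tends to

$$\Big(\frac N{N+1}\Big)^2\mathrm{Cov}\{F(D_2),G(D_2D_3)\}.$$

This is positive because $F(x)$ and $\mathbb E\,G(xD_3)$ are strictly increasing on the support $[1/6,2/3]$ of $D_2$. ■

**Proof [Theorem 6]** Condition on $\tilde Z$. For $B=\{i,j\}$, the conditional mean of $g_B(U_B)$ given the permutations has the form $f_B(\pi_i\pi_j^{-1})$, with $|f_B|\le1$ and $\mathbb Ef_B=\mu_B$. Put $v_B=1-|\mu_B|^2$ and $\xi_B=f_B-\mu_B$, so that $\mathbb E|\xi_B|^2\le v_B$.

Let $\psi(U_B)=\mathbb E\{\mathrm{sgn}(\pi_i\pi_j^{-1})\mid U_B\}$. Given the signs, $U_B$ has density $1\pm\psi$, so $\mathbb E\psi^2\le\mathbb E|\psi|\le2\beta$. The Cauchy-Schwarz inequality gives $|\mathbb E\,\xi_B\,\mathrm{sgn}|^2\le2\beta v_B$. Define

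$$c_B(y,y')=\mathbb E_x\,\xi_B(xy^{-1})\overline{\xi_B(xy'^{-1})}.$$

Then $|c_B|\le v_B$, and Parseval's identity yields

$$\mathbb E|c_B|^2\le\sum_\lambda d_\lambda\|\hat\xi_B(\lambda)\|^4\le(2\beta v_B)^2+\frac{v_B^2}{n-1}\le\varepsilon^2v_B^2. \tag{5}$$

These bounds remain true if $f_B$ is conjugated or its argument is inverted.

Consider any simple graph whose vertices carry independent uniform permutations and whose edges carry functions of this kind. It is claimed that

$$\Big|\mathbb E\prod_ef_e-\prod_e\mu_e\Big|\le\varepsilon\sum_ev_e. \tag{6}$$

Let one vertex carry $y$, and let its neighbours carry $x_1,\ldots,x_a$. Expand $\mathbb E_y\prod_i\{\mu_i+\xi_i(x_iy^{-1})\}$ over the subsets $S$ of $\{1,\ldots,a\}$. The terms with $|S|=1$ vanish. The others are orthogonal, because the term for $S$ has mean zero in each $x_i$, $i\in S$. Applying (5) to two factors and $|c_i|\le v_i$ to the rest gives

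$$\begin{aligned}
\mathbb E\Big|\mathbb E_y\prod_if_i-\prod_i\mu_i\Big|^2
&=\sum_{|S|\ge2}\prod_{i\notin S}(1-v_i)\ \mathbb E\prod_{i\in S}c_i(y,y')\\
&\le\varepsilon^2\sum_{|S|\ge2}\prod_{i\notin S}(1-v_i)\prod_{i\in S}v_i\le\varepsilon^2\Big(\sum_iv_i\Big)^2 .
\end{aligned}$$

The other edge functions are bounded by one and do not involve $y$. Removing the vertices one at a time proves (6), and hence the bound $\varepsilon\Sigma$.

For the second bound, assume $\varepsilon\le1$ and put $M=\varepsilon^{-1/5}$. If $\Sigma\le2M$, (6) suffices. Otherwise, there are disjoint vertex sets $I,I'$ for which the total weight $w=\sum v_e$ of the edges between them lies in $(M,2M]$. To find them, start with a bipartition of weight at least $\Sigma/2$. While the weight exceeds $2M$, delete a vertex of least weighted degree from a side that has at least two vertices. Such a side exists because $v_e\le1$, and each deletion keeps at least half the weight.

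Fix the permutations outside $I\cup I'$, and let $x$ and $y$ denote those in $I$ and $I'$. The full product has the form $a(x)b(y)F(x,y)$, where $|a|,|b|\le1$ and $F$ is the product over the edges between $I$ and $I'$. Two applications of the Cauchy-Schwarz inequality give

$$|\mathbb E\,abF|^4\le\mathbb E\,F(x,y)\overline{F(x',y)}\,\overline{F(x,y')}F(x',y'),$$

where $x',y'$ are independent copies. The right side is a product over a simple graph of total weight $4w$. By (6), it is at most $e^{-2w}+4\varepsilon w\le C\varepsilon^{4/5}$. Thus $|\mathbb E\prod_Bf_B|\le C\varepsilon^{1/5}$. Finally, $|\prod_B\mu_B|\le e^{-\Sigma/2}\le e^{-M}\le\varepsilon^{1/5}$. ■

**Proof [Theorem 7]** For the first bound, take $g_B(u)=\mathbb I\{u>t\}$ in Theorem 6. For the second, assume $\varepsilon\le1$ and take $g_B(u)=\exp(-it\log u/\sqrt r)$. Then $|\mu_B|^2=(1+t^2/r)^{-1}$, so $\Sigma\le t^2$. For independent uniform variables, $-r^{-1/2}\sum_B\log U_B$ has a gamma density bounded uniformly in $r$. Esseen's smoothing inequality (Feller, 1971, Section XVI.3), with cutoff $1/\varepsilon$, bounds the distance between the distribution functions by

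$$C\int_0^1\varepsilon t\,dt+C\int_1^{1/\varepsilon}\frac{\varepsilon^{1/5}}t\,dt+C\varepsilon\le C\varepsilon^{1/6}.$$

■

The proof of Theorem 8 uses three lemmas. A *$k$-bit family* is a family of at most $2^k$ nonnegative functions $w_a$ with $\sum_aw_a\le1$. For a function on $\{0,1\}^h$, write $\hat w(S)=\mathbb E\,w(\omega)(-1)^{\sum_{i\in S}\omega_i}$. The first lemma is a standard consequence of hypercontractivity.

**Lemma 9** *For a $k$-bit family on $\{0,1\}^h$ and $1\le\ell\le h$,*

$$\sum_{|S|=\ell}\Big(\sum_a|\hat w_a(S)|\Big)^2\le\{e(1+2k/\ell)\}^\ell .$$

**Proof** Let $\alpha_a=\mathbb Ew_a$, and omit functions that vanish identically. For $0<\delta<1$, the hypercontractive inequality (O'Donnell, 2014, Chapter 9) gives

$$\sum_S\delta^{|S|}\hat w_a(S)^2\le\|w_a\|_{1+\delta}^2\le\alpha_a^{2/(1+\delta)}.$$

Since $\sum_a\alpha_a\le1$, the inequalities of Cauchy-Schwarz and Hölder bound the sum in the lemma by

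$$\sum_a\frac1{\alpha_a}\sum_{|S|=\ell}\hat w_a(S)^2\le\delta^{-\ell}\sum_a\alpha_a^{(1-\delta)/(1+\delta)}\le\delta^{-\ell}e^{2\delta k}.$$

Take $\delta=\ell/(\ell+2k)$. ■

Fix $1\le\ell\le n/4$. Let $T_\ell$ be the set of $\ell$-tuples of distinct elements of $\{1,\ldots,n\}$, and let $V_\ell=\mathbb R^{T_\ell}$ have basis $(e_u)$. The group $\mathfrak S_n$ acts by $\rho(x)e_u=e_{x(u)}$. For $\sigma\in\mathfrak S_\ell$, let $P_\sigma$ be the permutation matrix that rearranges the positions of a tuple.

Given $u\in T_\ell$, choose $u'\in T_\ell$ uniformly among the tuples disjoint from $u$. Let $u^S$ be obtained from $u$ by replacing $u_i$ with $u_i'$ for $i\in S$. Define

$$Re_u=\mathbb E_{u'}\sum_{S\subseteq\{1,\ldots,\ell\}}(-1)^{|S|}e_{u^S}. \tag{7}$$

The matrix $R$ is symmetric and commutes with every $\rho(x)$ and $P_\sigma$.

**Lemma 10** *There is a matrix $Y=\sum_\sigma y_\sigma P_\sigma$ with $\sum_\sigma|y_\sigma|\le16$ such that, for all $x\in\mathfrak S_n$,*

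$$\sum_{\lambda:\,\lambda_1=n-\ell}d_\lambda\chi_\lambda(x)=\binom n\ell\,\mathrm{tr}\{YR^3\rho(x)\}.$$

**Proof** By Pieri's rule, $S^\lambda$ occurs in $V_\ell$ exactly when $\lambda_1\ge n-\ell$. The sum $H$ of the constituents with $\lambda_1=n-\ell$ decomposes under $\mathfrak S_n\times\mathfrak S_\ell$ as

$$H=\bigoplus_{\mu\vdash\ell}S^{(n-\ell,\mu)}\otimes S^\mu. \tag{8}$$

It follows that $H$ is the common kernel of all $\mathfrak S_n$-equivariant maps from $V_\ell$ to $V_{\ell-1}$.

For fixed $u'$, the sum in (7) changes sign under each of the $\ell$ disjoint transpositions $(u_i\ u_i')$. No nonzero vector of $V_{\ell-1}$ has this property, since every $(\ell-1)$-tuple is fixed by one of them. Hence $R$ maps into $H$. Being symmetric, it vanishes on $H^\perp$.

Let $g\in H$, viewed as a function on $T_\ell$. Summing $g$ over any one coordinate gives zero, since this operation is an equivariant map to $V_{\ell-1}$. Fix $u$ and $S$, and let $v$ range over the tuples that agree with $u$ outside $S$. Then

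$$\sum_vg(v)\prod_{i\in S}\big(1-\mathbb I\{u_i\text{ occurs in }v\}\big)=(-1)^{|S|}\sum_{\sigma\in\mathrm{Sym}(S)}(P_\sigma g)(u).$$

Indeed, expand the product and sum over the positions of the prescribed entries. Every term except the last leaves a coordinate free and so vanishes. The last term selects the rearrangements of $u$ within $S$.

The left side is the sum of $g$ over the $(n-\ell)_{|S|}$ equally likely values of $u^S$, where $(m)_s=m(m-1)\cdots(m-s+1)$. Therefore $R=I+F$ on $H$, with

$$F=\sum_{S\ne\emptyset}\frac1{(n-\ell)_{|S|}}\sum_{\sigma\in\mathrm{Sym}(S)}P_\sigma .$$

The coefficients of $F$ sum to $\sum_{s=1}^{\ell}(\ell)_s/(n-\ell)_s\le\sum_{s\ge1}3^{-s}=1/2$. By the geometric series, $Y=(I+F)^{-4}$ is a combination of the $P_\sigma$ whose absolute coefficients sum to at most 16.

By Schur's lemma, $R$ acts on each summand of (8) as a scalar $r_\mu$, which is nonzero because $I+F$ is invertible. Only $S=\emptyset$ in (7) gives a tuple with the same entries as $u$. Consequently,

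$$\sum_\mu r_\mu d_{(n-\ell,\mu)}\chi_\mu(\sigma)=\mathrm{tr}(RP_\sigma)=(n)_\ell\,\mathbb I\{\sigma=\mathrm{id}\}=\binom n\ell\sum_\mu d_\mu\chi_\mu(\sigma).$$

Linear independence of characters gives $d_{(n-\ell,\mu)}=\binom n\ell d_\mu/r_\mu$. The lemma follows, since $\mathrm{tr}\{YR^3\rho(x)\}=\sum_\mu r_\mu^{-1}d_\mu\chi_{(n-\ell,\mu)}(x)$. ■

**Lemma 11** *For a $k$-bit family on $\mathfrak S_n$, let $M_a=\mathbb E\{w_a(x)\rho(x)\}R$, and let $\bar M$ have entries $\bar M(v,u)=\sum_a|M_a(v,u)|$. With $h=\lfloor n/2\rfloor$,*

$$\|\bar M\|^2\le\binom h\ell^{-1}\{4e(1+2k/\ell)\}^\ell .$$

**Proof** Substituting $x\prod_{i\in S}(u_i\ u_i')$ for $x$ in each term arising from (7) gives

$$|T_\ell|\,M_a(v,u)=\mathbb E\Big[\sum_S(-1)^{|S|}w_a\Big(x\prod_{i\in S}(u_i\ u_i')\Big)\ \Big|\ x(u)=v\Big]. \tag{9}$$

Now generate $u$ and $u'$ at random as follows. Choose a uniform sequence $\tau=(\tau_1,\ldots,\tau_h)$ of disjoint transpositions, and an independent uniform subset $J\subseteq\{1,\ldots,h\}$ of size $\ell$. Form $u$ by taking, in random order, one random point from each $\tau_i$ with $i\in J$. Let $u'$ list the partners of these points. By symmetry, $(u,u')$ is a uniform pair of disjoint tuples. Let $x$ be an independent uniform permutation, so that $(u,x(u))$ is uniform on $T_\ell^2$.

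Put $w_{a,x,\tau}(\omega)=w_a(x\prod_i\tau_i^{\omega_i})$. The transpositions outside $J$ fix $u$. Right multiplication by them thus preserves the conditional law of $x$ given $\tau$, $J$, $u$ and $x(u)$. Averaging (9) over them gives

$$|T_\ell|\,M_a(v,u)=2^\ell\,\mathbb E\big[\hat w_{a,x,\tau}(J)\mid u,\ x(u)=v\big].$$

By Jensen's inequality,

$$\|\bar M\|^2=\mathbb E\big\{|T_\ell|\,\bar M(x(u),u)\big\}^2\le4^\ell\,\mathbb E\Big(\sum_a|\hat w_{a,x,\tau}(J)|\Big)^2 .$$

Given $x$ and $\tau$, the functions $w_{a,x,\tau}$ form a $k$-bit family on $\{0,1\}^h$, and $J$ is uniform. Lemma 9 completes the proof. ■

**Proof [Theorem 8]** Put $\kappa=k_1k_2k_3$. It may be assumed that $\kappa\le c_0n$ for a small absolute constant $c_0$, since otherwise the bound is trivial. Let $w_a^{(i)}(x)=P(Q_i=a\mid x_i=x)$ for even $x$, and set it to zero for odd $x$. This is a $k_i$-bit family on $\mathfrak S_n$. The identity $\sum_\lambda d_\lambda\chi_\lambda(x)=n!\,\mathbb I\{x=\mathrm{id}\}$ gives

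$$P(Q_1=a,Q_2=b,Q_3=c)=4\sum_\lambda t_\lambda(a,b,c),$$

where

$$t_\lambda(a,b,c)=d_\lambda\,\mathrm{tr}\big\{\hat w_a^{(1)}(\lambda)\hat w_b^{(2)}(\lambda)\hat w_c^{(3)}(\lambda)\big\}.$$

The functions vanish on odd permutations, so $t_\lambda=t_{\lambda'}$. The trivial and sign representations together contribute $P(Q_1=a)P(Q_2=b)P(Q_3=c)$.

Let $L=\lfloor c_1n\rfloor$, where $c_1\le1/4$ is another small constant. Let $\Lambda$ be the set of partitions with $\max(\lambda_1,\lambda_1')<n-L$. No partition has both $\lambda_1\ge n-L$ and $\lambda_1'\ge n-L$. The distance in the theorem is therefore at most

$$4\sum_{\ell=1}^L\sum_{a,b,c}\Big|\sum_{\lambda_1=n-\ell}t_\lambda(a,b,c)\Big|+2\sum_{a,b,c}\sum_{\lambda\in\Lambda}|t_\lambda(a,b,c)|. \tag{10}$$

Consider the first sum. By Lemma 10, and because $R$ commutes with $\rho$,

$$\sum_{\lambda_1=n-\ell}t_\lambda(a,b,c)=\binom n\ell\mathrm{tr}\big\{YM_a^{(1)}M_b^{(2)}M_c^{(3)}\big\}.$$

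Take absolute values entry by entry and sum over $a,b,c$. The result is at most

$$\binom n\ell\sum_\sigma|y_\sigma|\,\mathrm{tr}\big\{P_\sigma\bar M^{(1)}\bar M^{(2)}\bar M^{(3)}\big\}\le16\binom n\ell\prod_{i=1}^3\|\bar M^{(i)}\|.$$

Apply Lemma 11 together with

$$\binom n\ell\le\Big(\frac{en}\ell\Big)^\ell,\qquad\binom h\ell\ge\Big(\frac n{3\ell}\Big)^\ell,\qquad\ell\prod_{i=1}^3\Big(1+\frac{2k_i}\ell\Big)\le\ell+26\kappa .$$

This bounds the contribution of level $\ell$ by $16\{C_1(\ell+\kappa)/n\}^{\ell/2}$, with $C_1$ absolute. Choose $c_1$ and then $c_0\le c_1/12$ so that $C_1(c_0+c_1)\le1/4$. The first sum in (10) is then at most

$$C\sum_{\ell\ge1}2^{-(\ell-1)}\sqrt{\frac{(\ell+1)\kappa}{n}}\le C\sqrt{\frac\kappa n}.$$

For the second sum, note that $d_\lambda\ge2^{j/2}$ with $j=n-\max(\lambda_1,\lambda_1')$. This follows by induction from the branching rule. Removing a box lowers $j$ by at most one. A nonrectangular diagram has at least two removable boxes, and a rectangular diagram with $j>0$ becomes nonrectangular after one removal.

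Thus $d_\lambda\ge2^{L/2}$ on $\Lambda$, and Parseval's identity gives $\|\hat w_a^{(1)}(\lambda)\|\le2^{-L/4}\|w_a^{(1)}\|_2$ there. The Cauchy-Schwarz inequality for the other two factors yields

$$\sum_{\lambda\in\Lambda}|t_\lambda(a,b,c)|\le2^{-L/4}\|w_a^{(1)}\|_2\|w_b^{(2)}\|_2\|w_c^{(3)}\|_2 .$$

Since $\sum_a\|w_a^{(i)}\|_2\le2^{k_i/2}$ and $k_1+k_2+k_3\le3\kappa$, the second sum in (10) is at most $2\cdot2^{3\kappa/2-L/4}\le C2^{-c_1n/8}\le C/\sqrt n$. ■
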